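\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Tight Bounds for Explainable $k$-medians Clustering under $\ell_p$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering is explainable, in the sense of Dasgupta, Frost, Moshkovitz, and Rashtchian (2020), if it is given by a decision tree with $k$ leaves whose tests each compare one feature with a threshold. For $k$-medians under the $\ell_p$ norm, Makarychev, Papanikolaou, and Shan (2025) placed the worst-case loss from this restriction between $\Omega(\log k)$ and $O(p(\log k)^{1+1/p-1/p^2}\log\log k)$.

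We give an algorithm with competitive ratio $O(p\log k)$. This is optimal up to a constant factor for every fixed finite $p\ge1$, including the Euclidean case. A tight bound was previously known only for $p=1$.

We also study the dependence on $p$. We raise the lower bound to $\Omega(\log k\cdot\log(2\min\{p,\log k\}))$ and give a second algorithm that matches it for all $p\ge\log\log\log k$. This algorithm is $O(\log k\log\log k)$-competitive for every $p\in[1,\infty]$, which is tight for $\ell_\infty$.
\end{abstract}

\section{Introduction}

When a clustering is used to make decisions about people, it should be possible to say why a given record landed in a given cluster. A nearest-center rule answers this poorly, since it involves all features and all centers at once. \citet*{DFMR} proposed describing clusters by a \emph{threshold tree} instead. This is a binary tree with $k$ leaves in which every internal node tests whether $x_i<\theta$ for some coordinate $i$ and threshold $\theta$. Each leaf is labeled with a center, and $\calT(x)$ denotes the label of the leaf that $x$ reaches.

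We consider the $k$-medians objective under the $\ell_p$ norm. For a finite multiset $X\subset\R^d$, a set $C$ of $k$ centers, and a threshold tree $\calT$, let
\[
\cost_p(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|_p,\qquad
\cost_p(X,\calT)=\sum_{x\in X}\|x-\calT(x)\|_p,
\]
and let $\OPT_{k,p}(X)=\min_{|C|=k}\cost_p(X,C)$. The \emph{price of explainability} is the supremum of $\min_\calT\cost_p(X,\calT)/\OPT_{k,p}(X)$ over all $d$ and $X$. An algorithm that turns reference centers $C$ into a tree $\calT$ is \emph{$\alpha$-competitive} if $\E[\cost_p(X,\calT)]\le\alpha\,\cost_p(X,C)$ for all $X$ and $C$. Running it on optimal centers shows that the price is at most $\alpha$.

The case $p=1$ is settled. \citet{DFMR} proved bounds of $O(k)$ and $\Omega(\log k)$. \citet{MS21} and \citet*{EMN} reduced the upper bound to $O(\log k\log\log k)$. Then \citet*{GPSY} and \citet{MS23} reached $O(\log k)$, the former with the sharp bound $1+H_{k-1}$, where $H_n$ is the $n$-th harmonic number.

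For every $p>1$ a gap remained. \citet{MS21} proved bounds of $O(\log^{3/2}k)$ and $\Omega(\log k)$ for $p=2$. The work closest to ours is that of \citet*{MPS}. They obtained the competitive ratio
\[
O\big(p\,(\log k)^{1+1/p-1/p^2}\log\log k\big)
\]
for all finite $p$, extended the $\Omega(\log k)$ lower bound to every fixed $p$, and showed how to maintain their tree as the centers change. To our knowledge these are the best previous bounds. Sums of $p$-th powers of $\ell_p$ distances, studied by \citet*{GJPS} and \citet{Kul}, are a different objective, whose price is polynomial in $k$ for $p>1$.

Our main result (Theorem~\ref{thm:main}) closes the gap. We construct a tree with
\[
\E[\cost_p(X,\calT)]\le O(p\log k)\cdot\cost_p(X,C).
\]
So the price of explainability is $\Theta(\log k)$ for every fixed finite $p$. For the Euclidean norm the previous upper bound was $O(\log^{5/4}k\log\log k)$.

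Our second contribution concerns growing $p$. Throughout, $\log$ has base $2$ and
\[
\Lambda=\log\big(2\min\{p,\log k\}\big).
\]
We prove a lower bound of $\Omega(\Lambda\log k)$ (Theorem~\ref{thm:lower}), so some dependence on $p$ is necessary. We also give an algorithm with competitive ratio $O\big((\Lambda+(\log\log k)^{1/p})\log k\big)$ for all $p\in[1,\infty]$ (Theorem~\ref{thm:large}). The price is therefore $\Theta(\Lambda\log k)$ whenever $p\ge\log\log\log k$. In particular, it is $\Theta(\log k\log\log k)$ under $\ell_\infty$.

Two questions remain open. For $p<\log\log\log k$, our upper and lower bounds may differ by a factor of $O(p/\log 2p)$. Also, both of our algorithms are static, and we claim no analogue of the update time and recourse bounds of \citet{MPS}.

\subsection{Techniques}

We keep the cut distribution of \citet{MPS}, which for $p=2$ goes back to \citet{MS21}. A cell has an \emph{anchor} $m$, and the cut $(i,\theta)$ is drawn with density proportional to $|\theta-m_i|^{p-1}$. As in \citet{GPSY} and \citet{MS23}, cuts arrive in a Poisson process. We change the rule for choosing anchors, and we give a different analysis.

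Fix a point $x$ with closest center $c$. One application of H\"older's inequality, over all coordinates and all rounds together, bounds the cost of $x$ by a product of two factors. The first measures how far the anchors are from $c$. The second adds up, over all rounds, the penalty that $x$ would pay if one fixed cut $\omega$ between $x$ and $c$ arrived in that round.

The second factor is the difficult one. In the earlier analysis, the same cut can be charged its full penalty at about $\log\log k$ distance scales. We want to charge it at one scale only: the scale at which the centers behind $\omega$ would have been lost had $\omega$ never arrived. For this we must compare the run that contains $\omega$ with the run that does not. With median anchors the two runs may have little in common, because one cut can move the median a long way.

We therefore choose anchors in a way that is insensitive to any single cut. Each cell keeps a weight on \emph{every} center, including centers that have left it. A cut multiplies the weights on its other side by $2/3$. Once per round, the cell samples a center by weight and moves its anchor a $1/p$ fraction of the way toward it. This is a multiplicative weights rule \citep{LW}, and its stability is that of the exponential mechanism of \citet{MT}. One extra cut raises the probability of a future trajectory by a factor of at most $3/2$ per round. The cut rate doubles in each round, so the charges form a convergent geometric series. The logarithm of the total weight serves as a potential that bounds the first factor.

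For large $p$ we replace the anchor by a box of quantiles. Inside the box we use a randomized form of the argument of \citet{Sey}, which \citet{CH} brought to explainable clustering. Outside it we combine the H\"older step above with the fallback centers and the self-bounding recurrence used by \citet{MPS}. Our lower bound follows the random grid construction of \citet{MS21}, but draws the centers from a distribution with doubly exponential tails. \citet*{ACP} used such distributions, and their isoperimetry, to prove lower bounds for nearest neighbor search in $\ell_\infty$.

\section{Algorithm}\label{sec:alg}

Let $1\le p<\infty$ and write $\|\cdot\|$ for $\|\cdot\|_p$. The input is a set $C$ of $k\ge2$ distinct centers with diameter $D$. The algorithm does not look at the data points.

A cut $\omega=(i,\theta)$ has the two sides $\{y:y_i<\theta\}$ and $\{y:y_i\ge\theta\}$. Let $S(y,z)$ be the set of cuts that separate $y$ and $z$, and let $\Omega(U)=\bigcup_{z,z'\in U}S(z,z')$. An integral over cuts means a sum over $i$ and a Lebesgue integral over $\theta$. We write $C_u$ for the set of centers in node $u$.

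For an anchor $m\in\R^d$, put $f_m(i,\theta)=p|\theta-m_i|^{p-1}$. Let $\psi(a)=\sgn(a)|a|^p$. Then
\begin{equation}\label{eq:psi}
|\psi(a)-\psi(b)|\ge2^{1-p}|a-b|^p.
\end{equation}
This follows from superadditivity of $t^p$ when $a$ and $b$ have the same sign, and from convexity otherwise. Hence, for every anchor,
\begin{equation}\label{eq:rho}
\rho_m(y,z):=\int_{S(y,z)}f_m(\omega)\dd\omega=\sum_i|\psi(y_i-m_i)-\psi(z_i-m_i)|\ge2^{1-p}\|y-z\|^p .
\end{equation}

The algorithm works in rounds $j=0,1,\dots$ with rates $\lambda_j=2^j/D^p$. It calls \textsc{Guided\_Partition} (Figure~\ref{fig:main}) on the root with $j=0$, an arbitrary center as the anchor, and all weights equal to $1$. Every call uses fresh randomness. At the end, each leaf is labeled with the one center it contains.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Algorithm} \textsc{Guided\_Partition}\end{center}
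\textbf{Input:} a leaf $u$, a round $j$, an anchor $m$, and weights $w:C\to(0,1]$\\
\textbf{Output:} a threshold tree rooted at $u$
\begin{enumerate}
\item Draw a \emph{batch} $\Pi$ of cuts with timestamps, as a Poisson process on $\Omega(C)\times[0,1]$ with intensity $\lambda_jf_m(\omega)\dd\omega\dd t$.
\item Go through the cuts in order of timestamp. Use each cut $\omega$ to split every current leaf $v$ of the subtree of $u$ for which $\omega\in\Omega(C_v)$.
\item For each resulting leaf $v$ (possibly $u$ itself) with $|C_v|\ge2$:
\begin{enumerate}
\item For every $z\in C$, let $N(z)$ be the number of cuts in $\Pi$ that separate $z$ from $C_v$. Set $w'(z)=w(z)\,(2/3)^{N(z)}$.
\item Draw a \emph{guide} $g\in C$ with probability proportional to $w'(g)$.
\item Call $\textsc{Guided\_Partition}\big(v,\ j+1,\ m+(g-m)/p,\ w'\big)$.
\end{enumerate}
\end{enumerate}
\end{tcolorbox}
\caption{The $O(p\log k)$-competitive algorithm.}\label{fig:main}
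\end{figure}

After Step 2, every cut of $\Pi$ has all of $C_v$ on one side, so $N(z)$ is well defined. It counts cuts whether or not they were used in the tree. The guide need not belong to $C_v$.

A batch does not have to be listed. The coordinates of the centers divide $\Omega(C)$ into at most $dk$ intervals of cuts that partition $C$ in the same way. For each interval we need only the number of its cuts and the earliest one. A call thus takes $\mathrm{poly}(d,k)$ real operations and draws of uniform and Poisson variables, and each round has at most $k$ calls. Let $\Delta$ be the ratio of the largest to the smallest distance in $C$. By \eqref{eq:rho}, two centers stay together through round $j$ with probability at most $\exp(-2^{j}/(2\Delta)^p)$. So the expected number of rounds is $O(p\log(2\Delta)+\log\log k)$.

\section{Analysis of approximation factor}\label{sec:analysis}

\begin{theorem}\label{thm:main}
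For every $1\le p<\infty$ and every set $C\subset\R^d$ of $k\ge2$ centers, the algorithm returns a threshold tree $\calT$ with $k$ leaves such that, for all $x\in\R^d$,
\[
\E\|x-\calT(x)\|_p\le400\,p\ln k\cdot\min_{c\in C}\|x-c\|_p .
\]
In particular, $\E[\cost_p(X,\calT)]\le400\,p\ln k\cdot\cost_p(X,C)$ for every data set $X$.
\end{theorem}

Fix $x$ and a closest center $c$, and let $\delta=\|x-c\|$. Since $\calT(c)=c$, we may assume $\delta>0$. Put $y^r=c+r(x-c)$ for $r\in[0,1]$. For every measurable $F\ge0$,
\begin{equation}\label{eq:segment}
\int_{S(x,c)}F(\omega)\dd\omega=\int_0^1\sum_i|x_i-c_i|\,F(i,y^r_i)\dd r .
\end{equation}

For the analysis, let Step 3 also be carried out, forever, in leaves with one center. This does not change the tree. The \emph{trajectory} of $c$ is the sequence $\xi=(\Pi_0,g_0,\Pi_1,g_1,\dots)$ of the batches and guides drawn for the leaves that contain $c$. The following objects are functions of $\xi$.
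\begin{itemize}
\item The anchors satisfy $m_{j+1}=m_j+(g_j-m_j)/p$.
\item The weights satisfy $w_{j+1}(z)=w_j(z)(2/3)^{N_j(z)}$, where $N_j(z)$ counts the cuts of $\Pi_j$ in $S(c,z)$. We put $W_j=\sum_{z\in C}w_j(z)$.
\item A center $z$ is \emph{alive} until the first cut in $S(c,z)$ arrives. The alive centers are exactly the centers in the leaf of $c$.
\item The radius $R_j$ is the largest distance from $c$ to a center alive at the start of round $j$.
\end{itemize}
Let $\calF_j$ be the history of $\xi$ before round $j$. Given $\calF_j$, the batch $\Pi_j$ is Poisson with intensity $\lambda_jf_{m_j}$. Given also $\Pi_j$, the guide $g_j$ has distribution $w_{j+1}/W_{j+1}$.

The first two lemmas say that the radius shrinks at the right speed and that the anchors follow $c$. They are proved in Appendix~\ref{apx:main}.

\begin{lemma}\label{lem:radius}
The random variable $\Gamma=\sup_j\lambda_jR_j^p$ satisfies $\E\Gamma\le2^{p+2}\ln k$.
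\end{lemma}

\begin{lemma}\label{lem:anchor}
We have $\E\sum_{j\ge0}\lambda_j\|c-m_j\|^p\le70\ln k$.
\end{lemma}

The \emph{decisive} cut is the first cut on the trajectory that separates $c$ both from $x$ and from some alive center. Until it arrives, $x$ and $c$ share a leaf. If there is no decisive cut, then $\calT(x)=c$.

\begin{definition}
Let $\omega\in S(x,c)\cap\Omega(C)$ and $j\ge0$. Given $\calF_j$, the \emph{planted run} draws $\Pi_j$, adds the cut $\omega$ to it with an independent uniform timestamp, and continues the algorithm with this enlarged batch. Write $\E'$ for expectation in this run, given $\calF_j$. The \emph{penalty} of $\omega$ in round $j$ is
\[
\phi_j(\omega)=\E'\big[\|\calT(x)-c\|\cdot\one\{\text{the planted cut is decisive}\}\big].
\]
For all other cuts, $\phi_j(\omega)=0$.
\end{definition}

\begin{lemma}\label{lem:penalty}
For every cut $\omega$, we have $\E\sum_{j\ge0}\lambda_j\phi_j(\omega)^p\le4\E\Gamma$.
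\end{lemma}

We derive the theorem from the three lemmas and then prove Lemma~\ref{lem:penalty}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the Mecke equation \citep[Theorem~4.1]{LP}. For a Poisson process $\Pi$ with finite non-atomic intensity measure $\nu$ and a measurable $F\ge0$, it states that
\[
\E\sum_{a\in\Pi}F(a,\Pi)=\int\E F(a,\Pi\cup\{a\})\,\nu(\mathrm{d}a).
\]
Condition on $\calF_j$. Let $F(a,\Pi)$ be the indicator that $a$ is decisive, times the expectation of $\|\calT(x)-c\|$, when the batch of round $j$ is $\Pi$. This gives
\[
\E\big[\|\calT(x)-c\|\,\one\{\text{the decisive cut is in round }j\}\mid\calF_j\big]=\lambda_j\int_{S(x,c)}f_{m_j}(\omega)\phi_j(\omega)\dd\omega .
\]
Let $I_j=\one\{R_j>2p\delta\}$. If the decisive cut falls in a round with $I_j=0$, then $\|\calT(x)-c\|\le2p\delta$. By the triangle inequality and \eqref{eq:segment},
\begin{equation}\label{eq:total}
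\E\|x-\calT(x)\|\le(1+2p)\delta+p\int_0^1 Z(r)\dd r,
\end{equation}
where
\[
Z(r)=\E\sum_{j,i}\lambda_jI_j\,|y^r_i-m_{j,i}|^{p-1}\cdot|x_i-c_i|\,\phi_j(i,y^r_i).
\]
H\"older's inequality, applied jointly to the expectation and both sums, yields
\[
Z(r)\le\Big(\E\sum_j\lambda_jI_j\|y^r-m_j\|^p\Big)^{1-1/p}\Big(\sum_i|x_i-c_i|^p\,\E\sum_j\lambda_j\phi_j(i,y^r_i)^p\Big)^{1/p}.
\]
Put $L=70\ln k$, so that $4\E\Gamma\le2^pL$ by Lemma~\ref{lem:radius}. By Lemma~\ref{lem:penalty}, the second factor is at most $2L^{1/p}\delta$.

If $I_j=1$, then $\lambda_j\le\Gamma/(2p\delta)^p$. The rates double, so $\sum_j\lambda_jI_j\le2\Gamma/(2p\delta)^p$, and therefore $\E\sum_j\lambda_jI_j\delta^p\le L/p^p$. Since $\|y^r-m_j\|\le\|c-m_j\|+\delta$, Minkowski's inequality and Lemma~\ref{lem:anchor} give
\[
\Big(\E\sum_j\lambda_jI_j\|y^r-m_j\|^p\Big)^{1/p}\le(1+1/p)L^{1/p}.
\]
The first factor is thus at most $eL^{1-1/p}$, and $Z(r)\le2eL\delta$. By \eqref{eq:total}, the expected cost of $x$ is at most $(1+2p+140\,e\,p\ln k)\delta\le400\,p\ln k\cdot\delta$.
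\end{proof}

\subsection{Penalty lemma}

We compare what $x$ sees in the planted run with what $c$ sees in the ordinary run. The comparison holds up to a round $J$ whose definition involves $\omega$ but not the round in which $\omega$ is planted.

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
We may assume $\omega\in S(x,c)\cap\Omega(C)$. Let $Y$ be the set of centers on the same side of $\omega$ as $x$. It is nonempty and does not contain $c$.

Take any sequence $\xi$ of batches and guides, and define anchors, weights, alive centers, and radii from it by the rules above. Consider a cut of $\xi$, and let $Y'$ be the set of centers of $Y$ that are alive just before it. Call the cut an \emph{exit} if it separates $c$ from some center of $Y'$ and, in addition,
\begin{center}
(i) it separates $c$ from $x$, \quad or \quad (ii) it separates $c$ from all of $Y'$.
\end{center}
Let $J(\xi)$ be the round of the first exit. The event $J=n$ and the radius $R_n$ depend only on the prefix $(\Pi_0,g_0,\dots,g_{n-1},\Pi_n)$. The cut that kills the last alive center of $Y$ is an exit. So by \eqref{eq:rho}, $J$ is almost surely finite however the guides are chosen. We will show that, on the trajectory of $c$,
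\begin{equation}\label{eq:key}
\phi_j(\omega)^p\le\E\big[(3/2)^{J-j}R_J^p\,\one\{J\ge j\}\mid\calF_j\big].
\end{equation}
This suffices, because $\lambda_j=2^{-(J-j)}\lambda_J$ and hence
\[
\E\sum_j\lambda_j\phi_j(\omega)^p\le\E\Big[\lambda_JR_J^p\sum_{j\le J}(3/4)^{J-j}\Big]\le4\E\Gamma .
\]

Fix $j$ and condition on $\calF_j$. We may assume that $x$ and $c$ share a leaf at the start of round $j$, since otherwise $\phi_j(\omega)=0$. In the planted run, let $\xi'$ be the sequence of batches and guides drawn for the leaves that contain $x$, with the planted cut deleted. Let $J'=J(\xi')$, and let $\calE$ be the event that the planted cut is decisive. This event is determined by $\Pi_j$ and the planted timestamp. In the next two steps we assume $\calE$, and the words ``alive'' and ``exit'' refer to $\xi'$.

\medskip\noindent\textbf{The leaf of $x$.}
No exit precedes the planted cut. An earlier exit of type (i) would imply an earlier decisive cut. After an exit of type (ii), $\omega$ would not separate $c$ from any alive center. In particular, $J'\ge j$.

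From the planted cut until just before the first exit, the centers in the leaf of $x$ are exactly the alive centers of $Y$. This holds right after the planted cut. Consider a later cut that is not an exit. If it separates $c$ from no center of $Y'$, it changes neither the leaf nor $Y'$. Otherwise it has centers of $Y'$ on both sides and has $x$ on the side of $c$. It then splits the leaf, and $x$ stays with exactly those centers of $Y'$ that remain alive.

Consequently $\calT(x)$ is alive at the start of round $J'$, and
\begin{equation}\label{eq:final}
\|\calT(x)-c\|\le R_{J'}(\xi').
\end{equation}

\noindent\textbf{The guides of $x$.}
Let $j\le h<J'$. At the end of round $h$, the centers in the leaf of $x$ lie on the side of $c$ for every cut of $\xi'$ so far, and on the other side for $\omega$. Let $w_{h+1}$ and $W_{h+1}$ be computed from $\xi'$. The weights that the algorithm actually uses in this leaf are then $w_{h+1}(z)$ for $z\in Y$ and $\frac23w_{h+1}(z)$ for $z\notin Y$. So it picks $z$ as the guide with probability at most $\frac32\,w_{h+1}(z)/W_{h+1}$. This is $3/2$ times the probability of $z$ after the same prefix on the ordinary trajectory of $c$.

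\medskip\noindent\textbf{Change of measure.}
Fix $n\ge j$ and the planted timestamp, and generate $\Pi_j,g_j,\dots,g_{n-1},\Pi_n$ in order. Given the preceding prefix, each batch has the same law in $\xi'$ as in $\xi$. Indeed, this law depends only on the round and the anchor, and the anchor depends only on the guides. On $\calE\cap\{J'=n\}$, each of the $n-j$ guides is at most $3/2$ times as likely in $\xi'$ as in $\xi$. Therefore
\[
\E'\big[R_n(\xi')^p\,\one\{\calE,\ J'=n\}\big]\le(3/2)^{n-j}\,\E\big[R_n^p\,\one\{J=n\}\mid\calF_j\big].
\]
By \eqref{eq:final} and Jensen's inequality, $\phi_j(\omega)^p\le\E'[R_{J'}(\xi')^p\,\one\{\calE\}]$. Summing over $n\ge j$ proves \eqref{eq:key}.
\end{proof}

\section{Lower bounds}

For fixed $p$, Theorem~\ref{thm:main} matches the $\Omega(\log k)$ bound of \citet{MPS}. The next theorem strengthens that bound and shows that no $O(\log k)$ guarantee holds uniformly in $p$. Its proof is in Appendix~\ref{apx:lower}.

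\begin{theorem}\label{thm:lower}
There are absolute constants $k_0$ and $\kappa>0$ with the following property. For all $k\ge k_0$ and $p\in[1,\infty]$, there is a data set $X$ on which every threshold tree $\calT$ with at most $k$ leaves, labeled with arbitrary centers, satisfies
\[
\cost_p(X,\calT)\ge\kappa\,\Lambda\log k\cdot\OPT_{k,p}(X)>0 .
\]
\end{theorem}

\section{Algorithm for large $p$}\label{sec:large}

\begin{theorem}\label{thm:large}
For every $p\in[1,\infty]$ there is a randomized algorithm that, given a set $C\subset\R^d$ of $k\ge2$ centers, uses $\mathrm{poly}(d,k)$ real operations and returns a threshold tree $\calT$ with $k$ leaves such that, for every data set $X$,
\[
\E[\cost_p(X,\calT)]\le O\Big(\big(\Lambda+(\log\log k)^{1/p}\big)\log k\Big)\cost_p(X,C).
\]
The implied constant is absolute.
\end{theorem}

It is enough to treat finite $p$. For $p=\infty$ we use the exponent $\max\{\log d,\log k\}$, whose norm is within a factor of $2$ of the $\ell_\infty$ norm.

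Put $s=\min\{p,1+\ln k\}$ and $K=\lceil\log(2s)\rceil=O(\Lambda)$. These values stay fixed throughout the recursion. Consider a node $u$ with $n\ge2$ centers, and let $D_u$ be the diameter of $C_u$. Let $a_i$ and $b_i$ be the $\lceil e^{-s}n\rceil$-th smallest and largest among the $i$-th coordinates of these centers. The \emph{core} of $u$ is the box $B_u=\prod_i[a_i,b_i]$, with side lengths $\sigma_i=b_i-a_i\ge0$.

The \emph{gain} of a point $y$ from a cut in $\Omega(C_u)$ is $\ln(n/n')$, where $n'$ is the number of centers of $C_u$ on the side of $y$. The next lemma gives a way to cut the core whose density at each point is controlled by the gain of that point.

\begin{lemma}\label{lem:density}
If $\sigma_i>0$, there is an explicit bounded probability density $\varphi_i$ on $(a_i,b_i)$ with the following property. For $y\in\R^d$, let $G_i(y)$ be the expected gain of $y$ from the cut $(i,\theta)$ with $\theta\sim\varphi_i$. Then
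\[
e^{-s}\le G_i(y)\le s\qquad\text{and}\qquad\varphi_i(y_i)\le12K\,G_i(y)/\sigma_i .
\]
\end{lemma}

The algorithm is given in Figure~\ref{fig:box}. Appendix~\ref{apx:large} proves the lemma and the theorem.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Algorithm} \textsc{Box\_Partition}\end{center}
\textbf{Input:} a leaf $u$ with at least two centers\\
\textbf{Output:} a threshold tree rooted at $u$
\begin{enumerate}
\item If $\|\sigma\|\ge D_u/4$, call $u$ a \emph{core node}. Draw $i$ with probability $\pi_i=\sigma_i^p/\|\sigma\|^p$, and then draw $\theta\sim\varphi_i$.
\item Otherwise, call $u$ a \emph{tail node}. Let $f_u(i,\theta)=p\,\dist(\theta,[a_i,b_i])^{p-1}$ for $\theta\notin[a_i,b_i]$, and let $f_u=0$ elsewhere. Draw $(i,\theta)$ from $\Omega(C_u)$ with density $\tau_uf_u$, where $\tau_u$ is the normalizing constant.
\item Split $u$ by $(i,\theta)$. Recurse on each child that has at least two centers.
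\end{enumerate}
\end{tcolorbox}
\caption{The algorithm for large $p$.}\label{fig:box}
\end{figure}

\appendix

\section{Proofs in Section~\ref{sec:analysis}}\label{apx:main}

\subsection{Radius bound}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Let $a\ge1$. For a center $z\ne c$, let $j(z)$ be the first round with $\lambda_{j(z)}\|z-c\|^p>a$. Since $\lambda_0\|z-c\|^p\le1$, we have $j(z)\ge1$. If $\Gamma>a$, then some $z$ is alive at the start of round $j(z)$. For this, the batch of round $j(z)-1$ must miss $S(c,z)$. By \eqref{eq:rho}, that has probability at most
\[
\exp\big(-\lambda_{j(z)-1}2^{1-p}\|z-c\|^p\big)\le\exp(-a/2^p).
\]
A union bound over $z$ gives
\[
\E\Gamma\le1+\int_0^\infty\min\{1,ke^{-a/2^p}\}\dd a=1+2^p(1+\ln k)\le2^{p+2}\ln k.\qedhere
\]
\end{proof}

\subsection{Anchor bound}

Let $\mu_j(z)=\lambda_j\rho_{m_j}(c,z)$. We first show that the guides are close to $c$ in this measure. We then show that a short step toward such a guide brings the anchor close to $c$.

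\begin{claim}\label{cl:guide}
We have $\E\sum_{j\ge0}\mu_j(g_j)\le3\ln k$.
\end{claim}

\begin{proof}
Given $\calF_j$, the count $N_j(z)$ is Poisson with mean $\mu_j(z)$, so $\E[(2/3)^{N_j(z)}\mid\calF_j]=e^{-\mu_j(z)/3}$. Hence $V=\sum_zw_{j+1}(z)e^{\mu_j(z)/3}$ satisfies $\E[V\mid\calF_j]=W_j$, and $\E\ln V\le\E\ln W_j$ by Jensen's inequality. Jensen's inequality for the distribution of the guide gives
\[
\tfrac13\E[\mu_j(g_j)\mid\calF_j,\Pi_j]=\sum_z\frac{w_{j+1}(z)}{W_{j+1}}\cdot\frac{\mu_j(z)}3\le\ln V-\ln W_{j+1}.
\]
Thus $\E\mu_j(g_j)\le3(\E\ln W_j-\E\ln W_{j+1})$. The sum over $j$ telescopes. Finally, $W_0=k$, and $W_j\ge w_j(c)=1$ for all $j$.
\end{proof}

\begin{claim}\label{cl:step}
For all real $a$ and $b$, we have $|a-b/p|^p\le e^{-1}|a|^p+e\,|\psi(a)-\psi(b)|$.
\end{claim}

\begin{proof}
By symmetry, assume $a\ge0$. There are four cases.
\begin{itemize}
\item If $b\le0$, the left side is at most $(1+1/p)^p\max\{a,|b|\}^p\le e(a^p+|b|^p)$.
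\item If $0<b\le a$, put $t=b/a$. Then $(1-t/p)^p\le e^{-t}\le e^{-1}+1-t\le e^{-1}+1-t^p$. Multiply by $a^p$.
\item If $a<b\le pa$, the left side is at most $(1-1/p)^pa^p\le e^{-1}a^p$.
\item If $b>pa$, the left side is at most $(b-a)^p\le b^p-a^p$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Let $h_j=\E[\lambda_j\|c-m_j\|^p]$. The anchors stay in the convex hull of $C$, so each $h_j$ is finite and $h_0\le1$. Apply Claim~\ref{cl:step} with $a=c_i-m_{j,i}$ and $b=g_{j,i}-m_{j,i}$, sum over $i$, and multiply by $\lambda_{j+1}=2\lambda_j$. This gives
\[
h_{j+1}\le(2/e)\,h_j+2e\,\E\mu_j(g_j).
\]
Summing over $j<n$ and using Claim~\ref{cl:guide}, we get, for every $n$,
\[
\sum_{j\le n}h_j\le\frac{1+6e\ln k}{1-2/e}\le70\ln k.\qedhere
\]
\end{proof}

\section{Analysis of the algorithm for large $p$}\label{apx:large}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
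For $\theta\in(a_i,b_i)$, let $e^{-h(\theta)}$ be the fraction of $C_u$ on the smaller side of $(i,\theta)$. Then $\ln2\le h\le s$. Above a median the upper side is the smaller one and $h$ is nondecreasing. Below it the situation is symmetric. Since $2^K\ln2\ge s$, at most $2K$ intervals cover $(a_i,b_i)$ such that, on each, the smaller side is always the upper one or always the lower one, and $t\le h\le2t$ for some $t>0$.

Let $(\alpha,\alpha+\eta)$ be the interior of the longest of them, so $\eta\ge\sigma_i/(2K)$. Suppose that the upper side is the smaller one there; otherwise reflect the construction. Let $\varphi_i$ be the density on this interval with distribution function
\[
\Phi(\theta)=\frac{e^{3t(\theta-\alpha)/\eta}-1}{e^{3t}-1}.
\]
A cut in this interval gives every point a gain of at most $h\le s$, and of at least
\[
-\ln(1-e^{-h})\ge e^{-h}\ge\max\{e^{-s},e^{-2t}\}.
\]
If $\theta\le y_i$, the gain of $y$ is at least $t$. Thus $e^{-s}\le G_i(y)\le s$ and $G_i(y)\ge\max\{e^{-2t},t\Phi(y_i)\}$. Since $e^{3t}-1\ge te^{2t}$, for $y_i$ in the interval we get
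\[
\varphi_i(y_i)=\frac3\eta\Big(t\Phi(y_i)+\frac t{e^{3t}-1}\Big)\le\frac6\eta\,G_i(y)\le\frac{12K}{\sigma_i}\,G_i(y).
\]
Outside the interval, $\varphi_i$ vanishes.
\end{proof}

If $s<p$, then $\lceil e^{-s}n\rceil=1$, so $B_u\supseteq C_u$ and every node is a core node. Tail nodes therefore occur only when $s=p$. The next lemma bounds their total weight while the diameter halves.

\begin{lemma}\label{lem:halving}
Let $u$ be a node with at least two centers, and let $c\in C_u$. Conditioned on the path to $u$,
\[
\E\sum_v\tau_vD_v^p\le8^p(1+2\ln k),
\]
where $v$ ranges over the tail nodes at or below $u$ that contain $c$ and have $D_v>D_u/2$.
\end{lemma}

\begin{proof}
Let $P_v$ be the number of pairs in $C_v$ at distance more than $D_u/2$. It does not increase along the path of $c$, and $P_v\ge1$ for every $v$ in the sum. Take such a node $v$ and such a pair $z,z'$. Let $\tilde z$ be $z$ minus its coordinatewise projection onto $B_v$, and define $\tilde z'$ likewise. The diameter of $B_v$ is less than $D_v/4\le D_u/4$, so $\|\tilde z-\tilde z'\|\ge D_u/4$. By \eqref{eq:psi},
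\[
\int_{S(z,z')}f_v(\omega)\dd\omega=\sum_i|\psi(\tilde z_i)-\psi(\tilde z'_i)|\ge2^{1-p}(D_u/4)^p\ge(D_v/8)^p.
\]
With $u=v$, this also shows that $\tau_v$ is well defined. The cut at $v$ therefore separates an expected fraction of at least $\tau_v(D_v/8)^p$ of the $P_v$ pairs. Harmonic numbers satisfy $H_P-H_{P'}\ge(P-P')/P$ for $0\le P'\le P$. So $H_{P_v}$ drops by at least $\tau_v(D_v/8)^p$ in expectation. It starts at no more than $1+2\ln k$ and stays nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The tree has $k-1$ internal nodes, and each takes $\mathrm{poly}(d,k)$ operations.

The law of the subtree at a node depends only on the centers in that node. Let $A\ge1$ be the least number such that the tree built on any nonempty $U\subseteq C$ gives every $x\in\R^d$ an expected cost of at most $A\dist(x,U)$. This number is finite. Indeed, there are finitely many subsets and all cut densities are bounded, so $x$ is separated from its closest center with probability at most $\dist(x,U)$ times a constant depending on $C$ and $p$.

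Fix $U$, a point $x\notin U$, and a closest center $c\in U$. Define $\delta$ and $y^r$ as in Section~\ref{sec:analysis}. Call a node $u$ \emph{common} if it contains $x$ and $c$ and has $D_u>\delta$. Unless $x$ and $c$ are separated at a common node, $x$ costs at most $2\delta$. If they are separated at a common node $u$, it costs at most $2D_u$. Cells are convex, so $y^r$ lies in every common node. Hence, for each $r$,
\begin{equation}\label{eq:gain}
\text{the gains of $y^r$ at the common nodes sum to at most $\ln k$.}
\end{equation}

\noindent\textbf{Core nodes.}
Fix $y=y^r$ and a common core node $u$. The sums below run over the coordinates with $\sigma_i>0$. The expected gain of $y$ at $u$ is $G=\sum_i\pi_iG_i(y)\ge e^{-s}$. By Lemma~\ref{lem:density} and H\"older's inequality,
\begin{align*}
\sum_i\pi_i|x_i-c_i|\varphi_i(y_i)
&\le12K\Big(\sum_i\pi_iG_i(y)\frac{|x_i-c_i|^p}{\sigma_i^p}\Big)^{1/p}G^{1-1/p}\\
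&\le12K\Big(\frac sG\Big)^{1/p}\frac{\delta\,G}{\|\sigma\|}\le12e^2K\,\frac{\delta\,G}{\|\sigma\|}.
\end{align*}
The last step uses $s\le p$. By \eqref{eq:segment}, the integral of the left side over $r$ is the probability that the cut at $u$ separates $x$ and $c$. In that event the cost is at most $2D_u\le8\|\sigma\|$. By \eqref{eq:gain}, core nodes contribute at most $96e^2K\delta\ln k$ to the expected cost.

\medskip\noindent\textbf{Tail nodes.}
Let $u$ be a common node and $\omega\in S(x,c)\cap\Omega(C_u)$. Let $M_u(\omega)$ be the distance from $x$ to its fallback center, the closest center of $C_u$ on its side of $\omega$. If the cut at $u$ is $\omega$, the expected cost of $x$ is at most
\[
\chi_u(\omega)=\min\{2D_u,\ A\,M_u(\omega)\}.
\]
Put $\chi_u(\omega)=0$ for $\omega\notin\Omega(C_u)$. Below, sums over $u$ run over common tail nodes.

Fix $\omega\in S(x,c)$. The common nodes with $\omega\in\Omega(C_u)$ form an initial part of the path of $c$. Along it $D_u$ does not increase, $M_u(\omega)$ does not decrease, and $q_u=2D_u/M_u(\omega)\ge1$. For an integer $l\ge0$, the nodes with $2^l\le q_u<2^{l+1}$ are thus consecutive, and $D_u$ falls by less than a factor of $2$ among them. At these nodes $\chi_u(\omega)^p\le(2D_u)^p\min\{1,A2^{-l}\}$. Apply Lemma~\ref{lem:halving} at the first of them, if there is one, and sum over $l$. This gives
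\begin{equation}\label{eq:tail2}
\E\sum_u\tau_u\chi_u(\omega)^p\le16^p(1+2\ln k)(3+\log A).
\end{equation}

Next fix $y=y^r$. Let $\gamma_{u,i}$ be the distance from $y_i$ to the $i$-th interval of $B_u$ if $(i,y_i)\in\Omega(C_u)$, and let $\gamma_{u,i}=0$ otherwise. If $\gamma_{u,i}>0$, the cuts in coordinate $i$ strictly between $y_i$ and this interval all lie in $\Omega(C_u)$. Their total probability is $\tau_u\gamma_{u,i}^p$. Each leaves less than an $e^{-p}$ fraction of $C_u$ on the side of $y$, so it gives $y$ a gain of at least $p$. By \eqref{eq:gain},
\begin{equation}\label{eq:tail1}
\E\sum_{u,i}\tau_u\gamma_{u,i}^p\le\frac{\ln k}p .
\end{equation}
H\"older's inequality with \eqref{eq:tail2} and \eqref{eq:tail1} shows that
\[
\E\sum_{u,i}\tau_u\,p\,\gamma_{u,i}^{p-1}\,|x_i-c_i|\,\chi_u(i,y_i)
\le p\Big(\frac{\ln k}p\Big)^{1-1/p}\cdot16\big((1+2\ln k)(3+\log A)\big)^{1/p}\delta,
\]
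where $0^0=1$ if $p=1$. By \eqref{eq:segment}, the integral of the left side over $r$ bounds the contribution of the tail nodes.

\medskip\noindent\textbf{Solving for $A$.}
Since $p^{1/p}\le2$, the two cases together give
\[
A\le2+O(K\log k)+O\big((3+\log A)^{1/p}\log k\big).
\]
We have $K=O(\log k)$ and $3+\log A=O(\sqrt A)$, so $A=O(\log^2k)$. Substituting this on the right gives $A=O\big((\Lambda+(\log\log k)^{1/p})\log k\big)$.
\end{proof}

\section{Proof of the lower bound}\label{apx:lower}

Throughout, $k$ exceeds a large absolute constant, and $1/p=0$ if $p=\infty$. In this section put
\[
s=\min\{p,(\ln k)/20\},\qquad\epsilon=4/\ln k,\qquad d=\lceil e^s\ln^2k\rceil .
\]
Then $s\ge1$ and $\epsilon(s+1)\le2/5$. The function $\Psi(t)=t(1+\ln(1/t))$ is increasing on $(0,1]$ and satisfies $\Psi(t)\ge t$.

Let $F_0=1$, and write $h_j=1+\ln(1/F_j)$. While $h_j<s+1$, set
\[
F_{j+1}=F_j-\epsilon\Psi(F_j)=F_j(1-\epsilon h_j).
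\]
Since $\epsilon h_j\le2/5$, we have $(1+\epsilon)h_j\le h_{j+1}\le(1+2\epsilon)h_j$. So the first index $N$ with $h_N\ge s+1$ satisfies
\[
\frac{\ln(s+1)}{2\epsilon}\le N\le O(\ln^2k),\qquad F_N\ge e^{-s}/2,\qquad\epsilon h_N\le1 .
\]
Let $\mu$ be the distribution on $\{0,\dots,N\}$ with $\mu(\{j,\dots,N\})=F_j$. For every $j$, including $j=N$,
\begin{equation}\label{eq:mass}
\mu(j)\ge\epsilon\Psi(F_j)\ge\epsilon e^{-s}/2\ge k^{-1/4}.
\end{equation}
We also write $\mu$ for the product measure on the grid $\{0,\dots,N\}^d$.

A \emph{box} is a product $Q=\prod_iI_i$ of nonempty intervals of $\{0,\dots,N\}$. For $I=\{a,\dots,b\}$, obtain $I^\circ$ by removing $a$ if $a>0$ and removing $b$ if $b<N$. Put $Q^\circ=\prod_iI_i^\circ$. The next lemma is an isoperimetric inequality of the kind proved by \citet{ACP}. We need it only for boxes.

\begin{lemma}\label{lem:iso}
Every box satisfies $\mu(Q^\circ)\le\mu(Q)^{1+\epsilon}$.
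\end{lemma}

\begin{proof}
It suffices to treat one interval $I=\{a,\dots,b\}$ of measure $t<1$. If $a>0$, the removed mass is at least $\mu(a)\ge\epsilon\Psi(F_a)\ge\epsilon\Psi(t)\ge\epsilon t\ln(1/t)$. If $a=0$, then $b<N$, and the removed mass is $\mu(b)\ge\epsilon F_{b+1}=\epsilon(1-t)\ge\epsilon t\ln(1/t)$. In both cases $\mu(I^\circ)\le t(1-\epsilon\ln(1/t))\le t^{1+\epsilon}$.
\end{proof}

\begin{lemma}\label{lem:sample}
There is a set $C$ of $k$ grid points with the following properties.
\begin{enumerate}
\item[(a)] Any two are at distance at least $D_0=Nd^{1/p}/160$.
\item[(b)] Every box with $\mu(Q)\ge k^{-3/4}$ contains at least two of them.
\item[(c)] For every box with $k^{-3/4}\le\mu(Q)\le k^{-1/2}$, at least $k\mu(Q)/4$ of them lie in $Q\setminus Q^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $k$ points independently from $\mu$. Since $F_j\le e^{-\epsilon j}$, a coordinate is at most $N/2$ with probability at least $1-e^{-\epsilon N/2}\ge1-2^{-1/4}>1/7$. For two of the points $z,z'$, each coordinate thus has $z_i=N$ and $z'_i\le N/2$ with probability at least $e^{-s}/14$. By the Chernoff bound, every pair has at least $de^{-s}/28$ such coordinates, except with probability $k^2\exp(-\ln^2k/112)=o(1)$. Because $s\le p$, all distances are then at least $(N/2)(de^{-s}/28)^{1/p}\ge Nd^{1/p}/(56e)\ge D_0$.

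For a box as in (c), Lemma~\ref{lem:iso} gives $\mu(Q\setminus Q^\circ)\ge(1-e^{-2})\mu(Q)\ge\mu(Q)/2$. By the Chernoff bound, a fixed box violates (b) or (c) with probability at most $2\exp(-k^{1/4}/16)$. There are at most $(N+1)^{2d}=\exp(O(k^{1/20}\ln^3k))$ boxes. So all three properties hold with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C$ from Lemma~\ref{lem:sample}. For each $c\in C$, put into $X$ the two points $c\pm(1,\dots,1)$ and $2k$ copies of $c$. Then $0<\OPT_{k,p}(X)\le2kd^{1/p}$.

Let $\calT$ have at most $k$ leaves. If a leaf contains two points of $C$, their copies cost at least $2kD_0$ by the triangle inequality.

Otherwise, every leaf contains exactly one point of $C$. The cell of each node then meets the grid in a box, and by (b) the box of a leaf has measure below $k^{-3/4}$. The box of a child differs from that of its parent in at most one factor. By \eqref{eq:mass}, it keeps at least a $k^{-1/4}$ fraction of the measure. Consider the highest nodes whose boxes have measure at most $k^{-1/2}$. These boxes partition the grid, and each has measure at least $k^{-3/4}$.

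By (c), at least $k/4$ points $c\in C$ lie in $Q\setminus Q^\circ$ for their box $Q$ in this partition. For each such $c$, one of the points $c\pm(1,\dots,1)$ lies outside the corresponding cell. It therefore shares a leaf with some $c'\in C$ other than $c$. Match it with a copy of $c'$, using each copy at most once. Whatever the label of that leaf, the matched pair costs at least $D_0-d^{1/p}$, by (a) and the triangle inequality.

In both cases $\cost_p(X,\calT)\ge\frac k4(D_0-d^{1/p})$. Hence
\[
\frac{\cost_p(X,\calT)}{\OPT_{k,p}(X)}\ge\frac{N/160-1}8=\Omega\big(\ln k\cdot\ln(s+1)\big)=\Omega(\Lambda\log k).\qedhere
\]
\end{proof}

\end{document}
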